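\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\pmax}{\pi_{\max}}
\newcommand{\Gmix}{\Gamma_{\rm mix}}
\newcommand{\Fed}{\textsf{FedTD(0)}}

\begin{document}
\title{Federated TD(0) under Model Mismatch: Second-Order Bias and Minimax Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Federated TD(0) under Model Mismatch}
\institute{}
\maketitle

\begin{abstract}
In federated temporal difference learning (\Fed), $N$ agents evaluate a policy in perturbed copies of an environment and periodically average their estimates. We prove high-probability sup-norm bounds for the unmodified tabular algorithm under \emph{i.i.d.} and \emph{Markovian} sampling. They hold for all local and server step sizes $\alpha,\beta\in(0,1]$ and any number of local steps. With effective horizon $H$, the sampling noise is $\tilde O(H\sqrt{\alpha\beta/N})$. This gives the minimax dependence $H^3/N$ in the sample complexity, where earlier sup-norm analyses of federated averaging give $H^5/N$. When the perturbations cancel on average, the mismatch bias is of \emph{second order}. We identify three sources of bias and prove a matching lower bound for each. One of them survives vanishing step sizes and infinitely many agents, so the federated bounds of Beikmohammadi et al.\ (2025) cannot hold as stated. Balancing the local updates removes this bias. The balanced algorithm attains, up to logarithms and after a burn-in, the minimax error for learning the true value function from randomly perturbed environments, which we determine.
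\end{abstract}

\section{Introduction}
Policy evaluation is a basic task in reinforcement learning (RL), and temporal difference (TD) learning is the standard way to perform it from a stream of transitions. Federated RL shares the cost of collecting these transitions: each agent learns locally, and a server averages the estimates from time to time.

The agents seldom face exactly the same dynamics. Beikmohammadi, Khirirat, Richt\'arik and Magn\'usson \cite{source} therefore let each of $N$ agents sample from a kernel within distance $\Delta$ of the true one, with the average kernel within distance $\Lambda/\sqrt N$. They study \Fed\ with $K$ local steps per round, local step size $\alpha$ and server step size $\beta$. With $H=1/(1-\gamma)$ and $\rho=1-\beta+\beta(1-\alpha/H)^K$, their main bound for Markovian sampling reads
\begin{equation}\label{eq:source}
\|V^{(T)}-V\|_2\le\rho^T\|V^{(0)}-V\|_2+\frac{B_1}{\sqrt N}+\alpha^2B_2+\beta H(2H\tau_\beta+T\beta).
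\end{equation}
Here $\tau_\beta$ is a mixing time, $B_1$ is proportional to $\Lambda$ and diverges as $\alpha K\to0$, and $B_2$ is linear in $\Delta$ and exponential in $K$. The last term grows with the number of rounds $T$ and does not improve with $N$.

We ask: \emph{how accurately does \Fed\ learn the true value function, and how accurately can any method learn it?}

\paragraph{Contributions.}
\begin{itemize}
\item We prove \textbf{error bounds for \Fed} that hold for all $\alpha,\beta,K,N$ (Theorems~\ref{thm:iid} and~\ref{thm:markov}). The noise has a $\sqrt N$-speedup in both sampling regimes, has the optimal dependence on $H$, and depends on $T$ only through a logarithm. The mismatch bias is of second order and is bounded uniformly in $K$. In the residual error, mixing appears only multiplied by $\Delta$.
\item We give \textbf{matching lower bounds for three biases}, caused by unequal state visitation, by local training and by Markovian dependence (Theorem~\ref{thm:sharp}). The first contradicts \eqref{eq:source}.
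\item We analyze \textbf{balanced \Fed}, in which every agent updates every state equally often. It satisfies a stronger form of \eqref{eq:source} (Theorem~\ref{thm:balanced}). For independent, unbiased perturbations and $M$ transitions per agent, its error after a burn-in is, up to logarithms,
\[
\sqrt{\frac{H^3}{NM\pmin}}+\frac{\min\{H^2\Delta,\sqrt{H^3\Delta}\}}{\sqrt N},
\]
where $\pmin$ is the least visitation probability. Both terms are \textbf{minimax optimal} (Theorems~\ref{thm:random} and~\ref{thm:minimax}).
\end{itemize}

\section{Related Work}
\subsection{Single-agent TD Learning Algorithms}
With a generative model, sup-norm accuracy $\epsilon$ takes $\tilde\Theta(H^3/\epsilon^2)$ samples per state \cite{azar,pananjady}, and synchronous TD attains this rate \cite{li}. Peng \cite{peng} recently obtained the cubic rate along a single trajectory, using a Poisson equation in reverse time that is anchored at each state. Reversed chains were used earlier to study the bias of constant step sizes \cite{huo}.

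We borrow Peng's reverse-time weights and anchoring, and the total-variance argument of \cite{azar}. Our additions are an exponential form of the anchored equation that multiplies across agents, control of the weights through server averaging, and a cancellation argument for the mismatch. We claim no improvement on \cite{peng} for one agent.

\subsection{Federated RL Algorithms}
\paragraph{Homogeneous environments.}
Linear speedup under Markovian sampling was proved in \cite{khodadadian}. Woo et al.\ \cite{woo} sharpened it for federated Q-learning. With one action, their bound is $\tilde O(H^5/(N\pmin\epsilon^2))$ transitions per agent plus a burn-in, for a restricted synchronization period. The cubic rate is known for a variance-reduced method with a generative model \cite{salgia}.

\paragraph{Heterogeneous environments.}
Jin et al.\ \cite{jin} analyzed averaging with known kernels. For linear function approximation, Wang et al.\ \cite{wangTD} proved a speedup up to a heterogeneity bias. Mangold et al.\ \cite{scafflsa,sarsa} and Zhu et al.\ \cite{zhu} gave Euclidean mean-square bounds around the root of the averaged mean update, and \cite{scafflsa,zhu} remove client drift by correction terms. In the tabular case that root is our vector $W$, which generally differs from $V$. The closest sup-norm result is by Wang, Yang and Su \cite{wys}, for synchronous Q-learning; see Remark~\ref{rem:wys}.

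Two related effects are known in federated optimization. Unequal numbers of local updates reweight the objective \cite{fednova}, and the drift bias on quadratics is a product of two heterogeneity measures \cite{patel,rr}. The works above cover control or function approximation, whereas our improvements concern tabular policy evaluation.

\section{Model and Background}
\paragraph{Value function.}
A fixed policy $\mu$ induces a kernel $P_\mu$ on a finite set $\cS$ and a reward $r\in[0,1]^{\cS}$. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. For a stochastic matrix $P$, put $V_P=(I-\gamma P)^{-1}r\in[0,H]^{\cS}$. The target is $V=V_{P_\mu}$.

We write $\|\cdot\|$ for the sup norm of a vector and for the largest row $\ell_1$-norm of a matrix. The letters $C,c$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $\tilde O$ hides logarithms.

\paragraph{Model mismatch.}
Agent $i$ has kernel $P_i$. Let $\bar P=\frac1N\sum_iP_i$ and $\bar V=V_{\bar P}$.

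\begin{assumption}\label{ass}
$\|P_i-P_\mu\|\le\Delta$ for all $i$, and $\|\bar P-P_\mu\|\le\lambda$, where $\lambda\le\Delta\le2$.
\end{assumption}
Thus $\lambda$ plays the role of $\Lambda/\sqrt N$. Converting to or from the Euclidean and spectral norms of \cite{source} costs factors of $\sqrt{|\cS|}$. We use the sup norm because stochastic matrices are nonexpansive in it, which can fail in $\ell_2$.

\paragraph{Sampling regimes.}
The agents sample independently of each other. At step $n$, agent $i$ observes a set $U^i_n\subseteq\cS$ and a successor $y^i_n(s)$ for each $s\in U^i_n$.
\begin{itemize}
\item \emph{I.i.d.\ sampling.} The observations are i.i.d.\ over $n$, and
$\Pr(s\in U^i_n,\ y^i_n(s)=y)=\pi_i(s)P_i(s,y)$ with $\pi_i(s)>0$.
\item \emph{Markovian sampling.} $P_i$ is irreducible with stationary law $\pi_i$, and $(s^i_n)$ is a stationary $P_i$-chain. Here $U^i_n=\{s^i_n\}$ and $y^i_n(s^i_n)=s^i_{n+1}$.
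\end{itemize}
In \cite{source}, $U^i_n$ is always a single state. Larger sets are used in Section~\ref{sec:balanced}.

\section{\Fed\ under Model Mismatch}
Fix $\alpha,\beta\in(0,1]$ and $V^{(0)}\in[0,H]^{\cS}$. In round $t$, agent $i$ sets $V_i^{(t,0)}=V^{(t)}$. For $k=0,\dots,K-1$ and $n=tK+k$, it updates the states $s\in U^i_n$ by
\[
V_i^{(t,k+1)}(s)=(1-\alpha)V_i^{(t,k)}(s)+\alpha\bigl[r(s)+\gamma V_i^{(t,k)}(y^i_n(s))\bigr]
\]
and leaves the other states unchanged. The server then sets
\[
V^{(t+1)}=(1-\beta)V^{(t)}+\frac\beta N\sum_iV_i^{(t,K)}.
\]
All iterates stay in $[0,H]^{\cS}$.

An agent influences a state in proportion to how often it visits that state. The relevant model is therefore the \emph{visitation-weighted} one:
\[
P_w(s,\cdot)=\frac{\sum_i\pi_i(s)P_i(s,\cdot)}{\sum_i\pi_i(s)},\qquad W=V_{P_w}.
\]
Let $\pmin,\pmax$ be the extreme values of $\pi_i(s)$ over all $i,s$, and put
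\[
\chi=\frac{\pmax}{\pmin},\qquad \eta=\max_{i,j,s}\frac{\pi_i(s)}{\pi_j(s)}-1.
\]

\begin{proposition}\label{prop:W}
Under Assumption~\ref{ass}, $\|W-V\|\le\frac12H^2\min\{\Delta,\lambda+\eta\Delta\}$. If every $P_i$ is irreducible with stationary law $\pi_i$ and expected hitting times at most $t_{\rm hit}$, then $\eta\le t_{\rm hit}\Delta$.
\end{proposition}
The second statement is the perturbation bound of Cho and Meyer \cite{cho}. It shows that $\eta\Delta$ is of second order in the mismatch.

It remains to bound $V^{(T)}-W$. Fix $\delta\in(0,1)$ and $L\ge\log(20|\cS|T/\delta)$, and define
\[
\nu=\frac{\alpha\beta L}{N},\qquad m=\min\{\alpha(K-1)\pmax,\,H\},\qquad \Gamma=m\Delta+\min\{m,\chi\}\,\eta.
\]
The number $m$ measures the amount of local training in one round.

\subsection{Analysis for I.I.D. Setting}
\begin{theorem}[Federated, i.i.d.\ sampling]\label{thm:iid}
Under Assumption~\ref{ass} and i.i.d.\ sampling, with probability at least $1-\delta$,
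\[
\|V^{(T)}-W\|\le2^{-\lfloor T/T_0\rfloor}\|V^{(0)}-W\|
+C\Bigl(H\sqrt\nu+Hm\nu+H^2\Delta\min\{1,\Gamma\}\Bigr),
\]
where $T_0=\bigl\lceil\frac C\beta\bigl(1+\frac{H_0}{\alpha K\pmin}\bigr)\bigr\rceil$ and $H_0=H$.
\end{theorem}

\begin{remark}
The term $Hm\nu$ is at most $(H\sqrt\nu)^2$, so it is of lower order once $H\sqrt\nu\le1$. If $m=O(1)$ or $\chi=O(1)$, the total mismatch bias with respect to $V$ is
\[
O\bigl(H^2(\lambda+\eta\Delta+m\Delta^2)\bigr).
\]
Section~\ref{sec:lower} shows that each of these three terms is needed. The coefficient of $\lambda$ is free of $\alpha$ and $K$. The term $\alpha^2B_2$ of \eqref{eq:source} is replaced by $H^2m\Delta^2$, which never exceeds $H^3\Delta^2$.
\end{remark}

\subsection{Analysis for Markovian Setting}
\begin{definition}
Extend the stationary chains to negative times, and let $R^i_n(s)=\min\{j\ge1:s^i_{n-j}=s\}$ be the time since the last visit to $s$. Put
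\[
\kappa=\max_{i,s,z}\ \pi_i(s)\,\E[R^i_n(s)\mid s^i_n=z].
\]
Under i.i.d.\ sampling, put $\kappa=1$.
\end{definition}
Kac's formula gives $\kappa\ge1$. For aperiodic chains, standard hitting-time estimates for the reversed chain give $\kappa\lesssim t_{\rm mix}\log(2/\pmin)$ \cite{levin}. Our proofs do not use this comparison.

\begin{theorem}[Federated, Markovian sampling]\label{thm:markov}
Under Assumption~\ref{ass} and Markovian sampling, with probability at least $1-\delta$,
\begin{align*}
\|V^{(T)}-W\|\le{}&2^{-\lfloor T/T_0\rfloor}\|V^{(0)}-W\|\\
&+C\Bigl(H\sqrt\nu+Hm\nu+\alpha H^2+H^2\Delta\min\{1,\Gamma+\Gmix\}\Bigr).
\end{align*}
Here $\Gmix=\chi\bigl(\sqrt{\kappa\nu/H}+\alpha\kappa\bigr)$, and $T_0$ is as in Theorem~\ref{thm:iid} with $H_0=H+\kappa(\nu+\alpha H)$.
\end{theorem}

\begin{remark}
Aperiodic chains may start anywhere. After $t_{\rm mix}\lceil\log_2(N/\delta)\rceil$ steps, their joint law is within $\delta$ of stationarity in total variation. The event in the proof does not involve $V^{(0)}$, so the theorem applies to the remaining rounds with failure probability $2\delta$.
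\end{remark}

\begin{corollary}\label{cor:rate}
Let $M=TK$, $L=\log(20|\cS|NM/\delta)$, $\beta=1$ and $\alpha=C_1HL/(M\pmin)$, where $C_1$ is a large universal constant. Suppose that $T\ge C_1L$ and $M\ge C_1\kappa HL^2/\pmin$. Under Markovian sampling, suppose also that $\chi\Delta\max\{\kappa,\sqrt{\kappa H}\}\le1$. Then, with probability at least $1-\delta$,
\[
\|V^{(T)}-V\|\le\frac{H^2(\lambda+\eta\Delta)}2
+\tilde O\Biggl(\sqrt{\frac{H^3}{NM\pmin}}+\frac{H^3}{M\pmin}+\frac{\chi H^3\Delta(\Delta+\eta)}{T}\Biggr).
\]
\end{corollary}

\begin{remark}
Already for $\Delta=0$, this improves the leading term $H^5/(N\pmin\epsilon^2)$ of \cite{woo} to $H^3/(N\pmin\epsilon^2)$, with logarithmically many rounds. The next term, $H^3/(\pmin\epsilon)$, is smaller whenever $\epsilon\le1/N$.
\end{remark}

\section{Extension to Balanced \Fed}\label{sec:balanced}
The terms $H^2\eta\Delta$ and $\alpha H^2$ come from the frequency and the order of the updates. Both can be removed by simulating synchronous samples, an idea that goes back to \cite{kearns}.

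In \emph{balanced} \Fed, each agent observes single transitions under either regime and keeps one first-in, first-out queue per state. On observing a transition $(s,y)$, it appends $y$ to the queue of $s$. A local step waits until all queues are nonempty, removes the first entry of each, and updates all states at once. The messages and the server are unchanged, and no knowledge of $\pi_i$ is needed. The price is local memory for the queues.

\begin{theorem}[Balanced, either sampling regime]\label{thm:balanced}
Let $m=\min\{\alpha(K-1),H\}$ and $\rho=1-\beta+\beta(1-\alpha/H)^K$. Under Assumption~\ref{ass}, $\|\bar V-V\|\le H^2\lambda/2$, and with probability at least $1-\delta$,
\[
\|V^{(T)}-\bar V\|\le\rho^T\|V^{(0)}-\bar V\|+C\bigl(H\sqrt\nu+Hm\nu+H^2m\Delta^2\bigr).
\]
With probability at least $1-\delta$, no agent needs more than $C\bigl(TK+\kappa\log(2N|\cS|/\delta)\bigr)/\pmin$ transitions. In particular, for $\epsilon\in(0,1]$ and suitable $\alpha,\beta,K$, one has $\|V^{(T)}-\bar V\|\le\epsilon$ with probability at least $1-2\delta$, using
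\[
M=\tilde O\Bigl(\frac1{\pmin}\Bigl(\frac{H^3}{N\epsilon^2}+H+\kappa\Bigr)\Bigr)
\]
transitions per agent and $T=\tilde O(1+H^3\Delta^2/\epsilon)$ rounds.
\end{theorem}

\begin{remark}\label{rem:wys}
The error bound also holds for synchronous sampling. For that setting, with $\beta=1$, the residual error in \cite{wys} has order
\[
H^2\sqrt{\alpha L/N}+H^2\alpha(K-1)\Delta,
\]
provided $\alpha(K-1)\le\min\{1/(4\gamma H),1/N\}$. For policy evaluation, Theorem~\ref{thm:balanced} gains a factor $H$ in the first term and a factor $\Delta$ in the second. It also removes the restriction on $K$.
\end{remark}

The motivating example in \cite{source} has kernels drawn at random around $P_\mu$. The term $H^2\lambda$ can then be improved, without any concentration of $\bar P$ in a matrix norm.

\begin{theorem}[Random mismatch]\label{thm:random}
Let $P_1,\dots,P_N$ be independent, with $\E P_i=P_\mu$ and $\|P_i-P_\mu\|\le\Delta$ almost surely. With probability at least $1-\delta$,
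\[
\|\bar V-V\|\le C\min\bigl\{H^2\Delta,\sqrt{H^3\Delta}\bigr\}\sqrt{\frac{\log(6|\cS|/\delta)}N}.
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
Throughout this section $\gamma\ge1/2$. Each step observes one transition, and each $P_i$ is irreducible and aperiodic with stationary law $\pi_i$.

\subsection{Bias of \Fed}
\begin{theorem}[Three sources of bias]\label{thm:sharp}
In (a) and (b), let $N$ be even and $0<\Delta\le1/(4H)$.
\begin{enumerate}
\item[(a)] \emph{Visitation.} For every $\eta\in(0,1]$ there is a two-state instance with $\lambda=0$ and $\|W-V\|\ge cH^2\eta\Delta$.
\item[(b)] \emph{Local training.} There is a two-state i.i.d.\ instance with $\lambda=\eta=0$ on which, for all $\alpha,\beta,K$,
\[\lim_{T\to\infty}\|\E V^{(T)}-V\|\ge cH^2m\Delta^2.\]
\item[(c)] \emph{Markovian dependence.} For every $\alpha$ there are a Markovian instance with $\Delta=0$ and an integer $K_0$ such that, for $V^{(0)}=0$, all $K\ge K_0$ and all $N,\beta,T$,
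\[\|\E V^{(T)}-V\|\ge c\min\{H,\alpha H^2\}.\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take instance (a) with $K=1$, $\alpha=T^{-1/6}$ and $\beta=T^{-2/3}$. By Theorems~\ref{thm:iid} and~\ref{thm:markov}, $V^{(T)}\to W\ne V$ in probability, for every even $N$. However, $\Lambda=0$, so the right side of \eqref{eq:source} tends to zero when $\tau_\beta=O(\log(1/\beta))$, as \cite{source} asserts for ergodic chains. The same is true of the i.i.d.\ bound in Theorem~3 of \cite{source}. Both bounds therefore fail when agents sample from their own environments. The cause is that the error recursion in \cite{source} applies the mean update of the visited state to all states. That recursion is the mean dynamics of the balanced algorithm.
\end{remark}

\subsection{Minimax Error}
\begin{theorem}[Any estimator]\label{thm:minimax}
Let $\pmin\le1/3$ and $\lambda\le\Delta\le1$. Fix either sampling regime and any estimator that sees $M$ transitions from each agent. In each of the following classes, there is a three-state instance with the given $\pmin$ and $\kappa\lesssim H$ on which the sup-norm error is at least $c\min\{H,\epsilon_*\}$ with probability at least $1/4$.
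\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}: $\epsilon_*=\sqrt{H^3/(NM\pmin)}+H^2\lambda$.
\item[(b)] Under the hypotheses of Theorem~\ref{thm:random}:
\[\epsilon_*=\sqrt{H^3/(NM\pmin)}+\min\{H^2\Delta,\sqrt{H^3\Delta}\}/\sqrt N.\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorems~\ref{thm:balanced} and~\ref{thm:random}, balanced \Fed\ attains both rates up to logarithms once $M\pmin$ exceeds $H+\kappa+H^3/N$ by a polylogarithmic factor. In (b) one conditions on the kernels and reads $\pmin,\kappa$ as almost-sure bounds.
\end{remark}

\section{Conclusion}
\Fed\ has the optimal sampling noise under i.i.d.\ and Markovian data, and perturbations that cancel on average leave only a second-order bias. Part of that bias cannot be removed by small step sizes or many agents, but balancing the updates removes it and gives the minimax error. We have not shown that $T_0$, $Hm\nu$, $\Gmix$ or the factor $\min\{m,\chi\}$ is optimal. Also, the chain in Theorem~\ref{thm:sharp}(c) has very small $\pmin$, so the term $\alpha H^2$ may be improvable for better-covered chains.

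\appendix
\section{Notation}
Fix $T$ and a state $x$. We always write $n=tK+k$ with $0\le k<K$, and $\mathbf e_s$ is a coordinate vector. The linear part of a local step is
\[
A^i_n=I+\alpha\sum_{s\in U^i_n}\mathbf e_s\bigl(\gamma\mathbf e_{y^i_n(s)}-\mathbf e_s\bigr)^\top .
\]
It is nonnegative, with row sums at most one. Starting from $\omega_T=\mathbf e_x^\top$, define nonnegative row vectors backward in time:
\[
w^i_{t,K}=\frac\beta N\omega_{t+1},\qquad w^i_{t,k}=w^i_{t,k+1}A^i_n,\qquad
\omega_t=(1-\beta)\omega_{t+1}+\sum_iw^i_{t,0}.
\]
Put $p^i_n=w^i_{t,k+1}$ for $0\le n<TK$, and $p^i_{-1}=p^i_{TK}=0$. Let $\cG_n$ be generated by all observations at steps $n,n+1,\dots$. Then $p^i_n$ is $\cG_{n+1}$-measurable and $\|p^i_n\|_1\le\beta/N$. Within a round, $\|w^i_{t,k}\|_1$ is nondecreasing in $k$.

A \emph{test function} is a deterministic family $f=(f^i_k(s,y))$ with $0\le k<K$. It is \emph{$(B,\ell)$-regular} if $|f^i_k|\le B$ and $|f^i_{k+1}-f^i_k|\le\ell$. Its mean is $\bar f^i_k(s)=\sum_yP_i(s,y)f^i_k(s,y)$. For test functions $f,g$, where $g$ does not depend on $y$, put
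\[
\Phi[f]=\alpha\sum_{i,n}\sum_{s\in U^i_n}p^i_n(s)f^i_k(s,y^i_n(s)),\qquad
\Psi[g]=\alpha\sum_{i,n,s}p^i_n(s)\pi_i(s)g^i_k(s).
\]
Finally, let $\Omega=\sum_{i,n}\|p^i_n\|_1$. Note that $\Omega\le\Psi[1]/(\alpha\pmin)$.

\section{Basic Inequalities}
We use $e^{a-a^2}\le1+a$ for $|a|\le1/2$. For stochastic $P,P'$ and $v\in[0,H]^{\cS}$, centering $v$ gives $\|(P-P')v\|\le\frac H2\|P-P'\|$. Since $V_P-V_{P'}=\gamma(I-\gamma P)^{-1}(P-P')V_{P'}$,
\begin{equation}\label{eq:sim}
\|V_P-V_{P'}\|\le\tfrac12H^2\|P-P'\|.
\end{equation}
For a value function $v=V_P$, put $\xi(s,y)=r(s)+\gamma v(y)-v(s)$ and $g=(v-r)/H$. Then $|\xi|\le H$ and $0\le g\le1$. Squaring $\gamma v(y)=Hg(s)+\xi(s,y)$ and using $(v-r)^2\ge v^2-2H$ gives
\begin{equation}\label{eq:var}
\xi(s,y)^2\le\gamma v(y)^2-v(s)^2+2H-2Hg(s)\xi(s,y).
\end{equation}

The first lemma holds for every realization of the data.

\begin{lemma}\label{lem:weights}
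\begin{enumerate}
\item[(a)] $\Phi[\gamma v(y)-v(s)]=\omega_0v-v(x)$ for every vector $v$. In particular, $\Phi[1]\le H$.
\item[(b)] Let the vectors $u^i_0,\dots,u^i_K$ satisfy $u^i_0=0$ and $\sum_iu^i_K=0$. Then
\[\Phi[\gamma u^i_k(y)-u^i_k(s)]=\sum_{i,n}p^i_n(u^i_{k+1}-u^i_k).\]
\item[(c)] $\sum_i\sum_{n=0}^{TK}\|p^i_{n-1}-p^i_n\|_1\le8H$.
\item[(d)] $\beta T\|\omega_0\|_1\le1+\Omega/K$.
\end{enumerate}
\end{lemma}

The second lemma is the exponential form of the anchored Poisson equation.

\begin{lemma}\label{lem:step}
Under Markovian sampling, fix an agent, whose index we omit, and a state $s$. Let $\psi_n=\mathbf1\{s_n=s\}\varphi(s_{n+1})-a\pi(s)$. In each case below there is $h:\cS\to\mathbb R$ such that
\begin{equation}\label{eq:step}
\E\bigl[\exp\bigl(\psi_n+h(s_n)-h(s_{n+1})\bigr)\mid\cG_{n+1}\bigr]\le1.
\end{equation}
\begin{enumerate}
\item[(a)] $a=0$ and $\sum_yP(s,y)e^{\varphi(y)}\le1$. The map $\varphi\mapsto h$ is $1$-Lipschitz.
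\item[(b)] $|a|\le1/(2\kappa)$ and $\varphi\equiv a-2\kappa a^2$. The map $a\mapsto h$ is $10\kappa$-Lipschitz.
\end{enumerate}
The Lipschitz constants refer to the sup norm, and both maps send $0$ to $0$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $f$ be $(B,\ell)$-regular and fix $0<\theta\le1/(2B)$. Each of the following holds with probability at least $1-2e^{-L}$.
\begin{enumerate}
\item[(a)] Under i.i.d.\ sampling, $|\Phi[f]-\Psi[\bar f]|\le\theta\Phi[f^2]+\nu/\theta$.
\item[(b)] Under Markovian sampling,
\[|\Phi[f]-\Phi[\bar f]|\le\theta\Phi[f^2]+\nu/\theta+C\alpha(HB+\ell\Omega).\]
\item[(c)] Under Markovian sampling, if $f$ does not depend on $y$ and $\theta\le1/(2\kappa B)$,
\[|\Phi[f]-\Psi[f]|\le2\kappa\theta\Phi[f^2]+\nu/\theta+C\alpha\kappa(HB+\ell\Omega).\]
\item[(d)] In either regime, if $\nu\le1$, then $\Psi[1]\lesssim H_0$.
\end{enumerate}
\end{lemma}

The last lemma shows that the first-order effect of the mismatch cancels. Put
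\[
\mathcal R=\begin{cases}
Hm\nu+H^2\Delta\min\{1,\Gamma\}&\text{(i.i.d.)},\\
Hm\nu+\alpha H^2+H^2\Delta\min\{1,\Gamma+\Gmix\}&\text{(Markovian)}.
\end{cases}
\]

\begin{lemma}\label{lem:drift}
Let $\nu\le1$. Let the deterministic vectors $b^i$ satisfy $\|b^i\|\le H\Delta$ and $\sum_i\pi_i(s)b^i(s)=0$ for all $s$. With probability at least $1-6e^{-L}$, we have $|\Psi[b]|\lesssim\mathcal R$ under i.i.d.\ sampling and $|\Phi[b]|\lesssim\mathcal R$ under Markovian sampling.
\end{lemma}

\section{Proof of Main Results}
\subsection{Proof of Lemma~\ref{lem:weights}}
For any vectors $v^i_k$, the definition of $A^i_n$ gives
\[
w^i_{t,k}v^i_k-w^i_{t,k+1}v^i_{k+1}
=\alpha\sum_{s\in U^i_n}p^i_n(s)\bigl[\gamma v^i_k(y^i_n(s))-v^i_k(s)\bigr]-p^i_n(v^i_{k+1}-v^i_k).
\]
Also,
\begin{equation}\label{eq:omega}
\omega_t-\omega_{t+1}=\sum_i(w^i_{t,0}-w^i_{t,K}).
\end{equation}
Sum the first identity over $i,t,k$. For $v^i_k=v$ we obtain (a), and $v\equiv1$ gives $\Phi[1]=H(1-\|\omega_0\|_1)$. For $v^i_k=u^i_k$, the left side sums to $-\frac\beta N\sum_t\omega_{t+1}\sum_iu^i_K=0$. This gives (b).

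For (c), let $J^i_t=\sum_k\|w^i_{t,k}-w^i_{t,k+1}\|_1$, so that $\sum_{i,t}J^i_t\le2\Phi[1]\le2H$. The differences inside rounds thus contribute at most $2H$. At a boundary $n=tK$ with $0<t<T$,
\[
p^i_{n-1}-p^i_n=\frac\beta N(\omega_t-\omega_{t+1})+(w^i_{t,K}-w^i_{t,1}).
\]
By \eqref{eq:omega}, its norm is at most $\frac1N\sum_jJ^j_t+J^i_t$, so the boundaries contribute at most $4H$. The two ends contribute at most $2\le2H$.

For (d), nonnegativity and monotonicity of the masses give
\[
\beta\|\omega_{t+1}\|_1=\|\omega_{t+1}\|_1-\|\omega_t\|_1+\sum_i\|w^i_{t,0}\|_1
\le\|\omega_{t+1}\|_1-\|\omega_t\|_1+\frac1K\sum_{i,k}\|p^i_{tK+k}\|_1 .
\]
Sum over $t$ and use $\|\omega_{t+1}\|_1\ge\|\omega_0\|_1$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
\paragraph{Step 1) Construct $h$.}
Write $R_n=R_n(s)$, and let $Y_n=s_{n-R_n+1}$ be the successor of the last visit to $s$. Put
\[
X_n=\varphi(Y_n)-a\pi(s)R_n,\qquad h(z)=\log\E_ze^{X_n},
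\]
where $\E_z$ conditions on $s_n=z$. Finiteness is clear in case (a) and follows from Step~3 in case (b). The variable $X_n$ depends only on $(s_j)_{j\le n}$, and $X_{n+1}=\psi_n+\mathbf1\{s_n\ne s\}X_n$. By the Markov property,
\[
e^{h(s_{n+1})}=\E\bigl[\exp\bigl(\psi_n+\mathbf1\{s_n\ne s\}h(s_n)\bigr)\mid\cG_{n+1}\bigr].
\]
Hence \eqref{eq:step} holds whenever $h(s)\le0$.

By stationarity, given $s_n=s$, the pair $(Y_n,R_n)$ has the law of the first step and the length of an excursion from $s$. In particular, $Y_n\sim P(s,\cdot)$ and $\E_sR_n=1/\pi(s)$.

\paragraph{Step 2) Case (a).}
Here $h(s)=\log\sum_yP(s,y)e^{\varphi(y)}\le0$. The Lipschitz bound is immediate from the definition of $h$.

\paragraph{Step 3) Case (b).}
We have $R_n^j\le j\sum_{l=0}^{R_n-1}(R_n-l)^{j-1}$, and $R_n-l=R_{n-l}$ on $\{R_n>l\}$. The Markov property of the reversed chain gives
\[\E_zR_n^j\le j\,\E_zR_n\,\max_{z'}\E_{z'}R_n^{j-1}.\]
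For $Z=\pi(s)R_n$, induction yields $\E_zZ^j\le j!\,\kappa^j$ and $\E_sZ^j\le j!\,\kappa^{j-1}$, while $\E_sZ=1$. Therefore
\[\E_se^{-aZ}\le1-a+\sum_{j\ge2}|a|^j\kappa^{j-1}\le1-a+2\kappa a^2,\]
which gives $h(s)\le0$. Moreover, $\E_z[Ze^{|a|Z}]\le\kappa\sum_{j\ge0}(j+1)2^{-j}=4\kappa$, and Jensen's inequality gives $\E_ze^{-aZ}\ge e^{-1/2}$. Hence $|\partial_ah(z)|\le3+4e^{1/2}\kappa\le10\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}
\paragraph{Step 1) Combine states and agents.}
Suppose that, for every $i,n,s$, inequality \eqref{eq:step} holds with a function $\psi^i_{n,s}$ of agent $i$'s observation at step $n$ and a deterministic function $h^i_{k,s}$. Under i.i.d.\ sampling we take $h=0$. Call the exponent $\Xi^i_{n,s}$.

The weights $\frac N\beta p^i_n(s)$ are $\cG_{n+1}$-measurable, and their sum over $s$ is at most one. By convexity,
\[
\E\Bigl[\exp\Bigl(\frac N\beta\sum_sp^i_n(s)\Xi^i_{n,s}\Bigr)\Bigm|\cG_{n+1}\Bigr]\le1 .
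\]
Given $\cG_{n+1}$, the agents' observations at step $n$ are independent, so these bounds multiply over $i$. Conditioning successively on $\cG_1,\cG_2,\dots$ gives $\E\exp\bigl(\frac N\beta\sum_{i,n,s}p^i_n(s)\Xi^i_{n,s}\bigr)\le1$. By Markov's inequality, with probability at least $1-e^{-L}$,
\[\alpha\sum_{i,n,s}p^i_n(s)\Xi^i_{n,s}\le\nu .\]

\paragraph{Step 2) Sum by parts.}
Suppose that $|h^i_{k,s}|\le B'$ and $|h^i_{k+1,s}-h^i_{k,s}|\le\ell'$. Let $h^i_n(z)$ be the vector $(h^i_{k,s}(z))_s$, extended $K$-periodically in $n$. Then
\begin{multline*}
\sum_{i,n}p^i_n\bigl[h^i_n(s^i_{n+1})-h^i_n(s^i_n)\bigr]\\
=\sum_i\sum_{n=0}^{TK}(p^i_{n-1}-p^i_n)h^i_{n-1}(s^i_n)+\sum_{i,n}p^i_n(h^i_{n-1}-h^i_n)(s^i_n).
\end{multline*}
The first sum is at most $8HB'$ by Lemma~\ref{lem:weights}(c). In the second, the terms with $k\ge1$ contribute at most $\ell'\Omega$. At $k=0$ the function $h$ changes by at most $(K-1)\ell'$, but $p^i_{tK}$ has the smallest mass among the $K$ weights of its round. These terms therefore also contribute at most $\ell'\Omega$. So, with probability at least $1-e^{-L}$,
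\begin{equation}\label{eq:master}
\alpha\sum_{i,n,s}p^i_n(s)\psi^i_{n,s}\le\nu+8\alpha HB'+2\alpha\ell'\Omega .
\end{equation}

\paragraph{Step 3) Choose $\psi$.}
For (a), take $\psi=\mathbf1\{s\in U^i_n\}(\theta f-\theta^2f^2)-\theta\pi_i(s)\bar f$. Then $\E e^\psi\le(1+\theta\pi_i(s)\bar f)e^{-\theta\pi_i(s)\bar f}\le1$, so $h=0$ is admissible.

For (b), use Lemma~\ref{lem:step}(a) with $\varphi=\theta(f-\bar f)-\theta^2f^2$. It applies because $\sum_yP_i(s,y)e^{\varphi(y)}\le(1+\theta\bar f)e^{-\theta\bar f}\le1$. We may take $B'=3\theta B$ and $\ell'=3\theta\ell$.

For (c), use Lemma~\ref{lem:step}(b) with $a=\theta f^i_k(s)$. We may take $B'=10\kappa\theta B$ and $\ell'=10\kappa\theta\ell$.

In each case, divide \eqref{eq:master} by $\theta$ and repeat with $-f$. For (d), take $f=1$ and $\ell=0$, with $\theta=1/2$ in (a) or $\theta=1/(2\kappa)$ in (c).\qed

\subsection{Proof of Lemma~\ref{lem:drift}}
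Put $B=H\Delta$ and work on the event of Lemma~\ref{lem:conc}(d). We always have $|\Phi[b]|\le HB$, and under i.i.d.\ sampling also $|\Psi[b]|\lesssim HB$. We may therefore assume that $B>0$, that $\Gamma<1$ and, in the Markovian case, that $\Gmix<1$.

It follows that $m\Delta<1$, and that $\eta<1$ if $m=H$. In the Markovian case we also have $\kappa\nu<H$ and $\alpha\kappa<1$. Hence $\Psi[1]\lesssim H$ in both regimes.

\paragraph{Step 1) Build a potential that averages to zero.}
Let $\bar\pi=\frac1N\sum_i\pi_i$, $D_i=\operatorname{diag}(\pi_i)$ and $D=\operatorname{diag}(\bar\pi)$. The matrix $Q=I-\alpha D(I-\gamma P_w)$ is nonnegative, with row sums below one. Define
\[
u^i_k=\alpha\sum_{j<k}Q^jD_ib^i,\qquad z^i_k=(I-\gamma P_w)u^i_k=D^{-1}(I-Q^k)D_ib^i .
\]
Since $Q$ is common to all agents, $\sum_iu^i_K=0$. Furthermore,
\begin{equation}\label{eq:incr}
u^i_{k+1}-u^i_k=\alpha Q^kD_ib^i=\alpha D_ib^i-\alpha Dz^i_k ,
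\end{equation}
and this increment has norm at most $\alpha\pmax B$. From $\alpha\sum_{j\ge0}Q^jD=(I-\gamma P_w)^{-1}$ we also get $\|u^i_k\|\le(1+\eta)HB$. For $k<K$, these bounds and the two formulas for $z^i_k$ give
\[
\|u^i_k\|\le2mB,\qquad\|z^i_k\|\le4\min\{m,\chi\}B .
\]

\paragraph{Step 2) Cancel the first order.}
Let $f^i_k(s,y)=\gamma u^i_k(y)-u^i_k(s)$. This test function is $(4mB,2\alpha\pmax B)$-regular, and $\bar f^i_k=\gamma(P_i-P_w)u^i_k-z^i_k$. By Lemma~\ref{lem:weights}(b) and \eqref{eq:incr}, $\Phi[f]=\Psi[b-(\bar\pi/\pi_i)z]$. Hence
\begin{equation}\label{eq:cancel}
\Psi[b]=\Phi[f]-\Psi[\bar f]+\Psi[\zeta],\qquad
\zeta^i_k=\gamma(P_i-P_w)u^i_k+\Bigl(\frac{\bar\pi}{\pi_i}-1\Bigr)z^i_k .
\end{equation}
Since $\|P_i-P_w\|\le2\Delta$, we have $|\zeta|\le4\Gamma B$. Thus $|\Psi[\zeta]|\lesssim H^2\Delta\Gamma$.

\paragraph{Step 3) Bound the fluctuations.}
If $m=0$, then $f=0$ and the estimates for $f$ below are trivial. Under i.i.d.\ sampling, apply Lemma~\ref{lem:conc}(a) with $\theta=\sqrt{\nu/H}/(8mB)$ and $\Phi[f^2]\le16Hm^2B^2$. This gives
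\[
|\Phi[f]-\Psi[\bar f]|\lesssim mB\sqrt{H\nu}\le H^2m\Delta^2+Hm\nu\le\mathcal R,
\]
which settles that case.

Under Markovian sampling, rewrite \eqref{eq:cancel} as
\[
\Phi[b]=\Phi[f-\bar f]+(\Phi-\Psi)[b+\bar f]+\Psi[\zeta].
\]
With $\ell=2\alpha\pmax B$ we have $\ell\Omega\le2\chi B\Psi[1]\lesssim\chi HB$. Lemma~\ref{lem:conc}(b), with the same $\theta$, gives
\[
|\Phi[f-\bar f]|\lesssim mB\sqrt{H\nu}+\alpha HmB+\alpha\chi HB\lesssim\mathcal R,
\]
because $mB\le H$ and $\alpha\chi\le\Gmix$. The test function $b+\bar f$ is $(9\chi B,\ell)$-regular. Lemma~\ref{lem:conc}(c), with $\theta=\sqrt{\nu/(\kappa H)}/(18\chi B)$, gives
\[
|(\Phi-\Psi)[b+\bar f]|\lesssim\chi B\sqrt{\kappa H\nu}+\alpha\kappa\chi HB=H^2\Delta\Gmix .
\]
We used Lemma~\ref{lem:conc} at most three times.\qed

\subsection{Proof of Theorems~\ref{thm:iid} and~\ref{thm:markov}}
The error never exceeds $H$, so we may assume $\nu\le1$.

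\paragraph{Step 1) Decompose the error.}
Define $\xi$ and $g$ as in \eqref{eq:var} with $v=W$. A local step maps the local error $e$ to $A^i_ne+\alpha\sum_{s\in U^i_n}\mathbf e_s\xi(s,y^i_n(s))$. Unrolling the local and server steps gives
\begin{equation}\label{eq:decomp}
V^{(T)}(x)-W(x)=\omega_0(V^{(0)}-W)+\Phi[\xi].
\end{equation}

\paragraph{Step 2) Bound $\Phi[\xi]$.}
Let $E=\max\{|\Phi[\xi]|,|\Phi[g\xi]|\}$. By \eqref{eq:var} and Lemma~\ref{lem:weights}(a), applied to the entrywise square of $W$,
\[\Phi[\xi^2]\le3H^2+2HE .\]
Both $\xi$ and $g\xi$ are $(H,0)$-regular, with squares at most $\xi^2$. Their means are $b^i=\gamma(P_i-P_w)W$ and $gb^i$. By the definition of $P_w$, both means satisfy the hypotheses of Lemma~\ref{lem:drift}. Combine that lemma with Lemma~\ref{lem:conc}(a) or (b) for $\theta=\sqrt\nu/(4H)$. With probability at least $1-16e^{-L}$,
\[
E\le\frac{\sqrt\nu}{4H}(3H^2+2HE)+4H\sqrt\nu+C\mathcal R\le\frac E2+5H\sqrt\nu+C\mathcal R .
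\]
Hence $|\Phi[\xi]|\lesssim H\sqrt\nu+\mathcal R$.

\paragraph{Step 3) Bound the initial error.}
We have $\omega_0=\mathbf e_x^\top G_{T-1}\cdots G_0$, where
\[G_t=(1-\beta)I+\frac\beta N\sum_iA^i_{tK+K-1}\cdots A^i_{tK}\]
is nonnegative and $\|G_t\|\le1$. By stationarity, Lemmas~\ref{lem:weights}(d) and~\ref{lem:conc}(d) apply to any block of $T_0$ rounds. With probability at least $1-2e^{-L}$, a given row of the product over that block has sum at most
\[\frac1{\beta T_0}\Bigl(1+\frac{C'H_0}{\alpha K\pmin}\Bigr)\le\frac12,\]
where $C'$ is universal and the constant in $T_0$ is large enough. If this holds for all rows and for $\lfloor T/T_0\rfloor$ disjoint blocks, then $\|\omega_0\|_1\le2^{-\lfloor T/T_0\rfloor}$.

Insert both bounds in \eqref{eq:decomp}. The total failure probability, over all $x$, is at most $|\cS|(16+2T)e^{-L}\le\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:W} and Corollary~\ref{cor:rate}}
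Convexity gives $\|P_w-P_\mu\|\le\Delta$. Also,
\[
(P_w-\bar P)(s,\cdot)=\frac1N\sum_i\Bigl(\frac{\pi_i(s)}{\bar\pi(s)}-1\Bigr)(P_i-P_\mu)(s,\cdot),
\]
so $\|P_w-P_\mu\|\le\lambda+\eta\Delta$. Now apply \eqref{eq:sim}. For the second claim, let $h$ be the vector of expected hitting times of $s$ under $P_j$. Then $(I-P_j)h=\mathbf1-\mathbf e_s/\pi_j(s)$. Multiplying by $\pi_i^\top$ gives
\[|1-\pi_i(s)/\pi_j(s)|=|\pi_i^\top(P_i-P_j)h|\le t_{\rm hit}\Delta .\]

In the corollary, $\alpha\kappa L\le1$, so $H_0\le3H$ and $T_0\le T/L$ for large $C_1$. The initial error is then at most $2^{1-L}H\le H/\sqrt{NM}$. The condition on $\Delta$ gives $H^2\Delta\Gmix\le H\sqrt\nu+\alpha H^2$. Finally, $Hm\nu\le\alpha H^2L$ and $\Gamma\le m(\Delta+\eta)$, with $m\le C_1\chi HL/T$. Substituting $\alpha$ and adding Proposition~\ref{prop:W} proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:balanced}}
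\paragraph{Step 1) Bound the error.}
In either regime, we can generate the data by first drawing independent variables $y^i_j(s)\sim P_i(s,\cdot)$ and using $y^i_j(s)$ as the successor at the $j$th visit to $s$. Every state is visited infinitely often. The balanced algorithm is therefore \Fed\ under i.i.d.\ sampling with $U^i_n=\cS$.

For this scheme all update probabilities equal one, $\eta=0$ and $W=\bar V$. Every $A^i_n$ has row sums $1-\alpha/H$, so $\|\omega_0\|_1=\rho^T$. The error bound follows from Steps~1 and~2 in the proof of Theorem~\ref{thm:iid}. The bound on $\|\bar V-V\|$ is \eqref{eq:sim}.

\paragraph{Step 2) Count the transitions.}
Let $Z$ be the number of visits of agent $i$ to $s$ in $M$ transitions. In the Markovian case, multiply \eqref{eq:step} over these steps, using case (b) with $a=-1/(4\kappa)$. Since $|h|\le5/2$,
\[\E\exp\Bigl(\frac{2\pi_i(s)M-3Z}{8\kappa}\Bigr)\le e^5 .\]
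In the i.i.d.\ case the same bound holds with $\kappa=1$, by $e^{a-2a^2}\le1+a$. So, with probability at least $1-\delta$, we have $3Z\ge2\pmin M-8\kappa(5+\log(N|\cS|/\delta))$ for all $i,s$. For the stated budget, this gives $Z\ge TK$.

\paragraph{Step 3) Tune the parameters.}
For a small constant $c$ and then a large constant $C$, take $\beta=1$, $L=C\log(2|\cS|H/(\delta\epsilon))$ and
\[
\alpha=\min\Bigl\{1,\frac{cN\epsilon^2}{H^2L}\Bigr\},\qquad
J=\Bigl\lceil\frac{HL}\alpha\Bigr\rceil,\qquad
K=\min\Bigl\{J,1+\Bigl\lfloor\frac{c\epsilon}{\alpha H^2\Delta^2}\Bigr\rfloor\Bigr\},
\]
with $K=J$ if $\Delta=0$. Let $T=\lceil J/K\rceil$. Then $J\le TK\le2J$ and $T\lesssim1+H^3\Delta^2L/\epsilon$, so $L$ is admissible. Moreover, $\rho^T\le e^{-L}$, $H^2\nu\le c\epsilon^2$ and $H^2m\Delta^2\le c\epsilon$. Hence the error is at most $\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:random}}
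Define $\xi$ as in \eqref{eq:var} with $v=V$, and put
\[
b_i(s)=\sum_yP_i(s,y)\xi(s,y),\qquad q_i(s)=\sum_yP_i(s,y)\xi(s,y)^2,\qquad q=\E q_i .
\]
Here bars denote averages over $i$, and vector operations are entrywise. With $G=(I-\gamma\bar P)^{-1}$, we have $\bar V-V=G\bar b$.

Since $b_i(s)=\sum_y(P_i-P_\mu)(s,y)\xi(s,y)$, the $b_i$ are centered and bounded by $H\Delta$. Hoeffding's inequality gives the bound with $H^2\Delta$, with failure probability $\delta/3$.

For the other bound, put $\sigma=\Delta\log(6|\cS|/\delta)/N$. We may assume $H\sigma\le1$, since the error is at most $H$. The Cauchy--Schwarz inequality gives $b_i^2\le\Delta(q_i+q)$, so $\operatorname{Var}b_i\le2\Delta q$. Also $|q_i-q|\le H^2\Delta$ and $\E|q_i-q|\le2q$, so $\operatorname{Var}q_i\le2H^2\Delta q$. By Bernstein's inequality, with probability at least $1-2\delta/3$,
\[
|\bar b|\lesssim\sqrt{\sigma q}+H\sigma,\qquad|\bar q-q|\lesssim H\sqrt{\sigma q}+H^2\sigma .
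\]
The second bound implies $q\lesssim\bar q+H^2\sigma$, and hence $|\bar b|\lesssim\sqrt{\sigma\bar q}+H\sigma$.

Let $E=\|G|\bar b|\|$. Averaging \eqref{eq:var} under $\bar P$ and applying $G$ gives $G\bar q\le2H^2+2HE$. As $G/H$ is stochastic, Jensen's inequality yields
\[
E\lesssim\sqrt{\sigma H(H^2+HE)}+H^2\sigma .
\]
Solving for $E$ gives $E\lesssim\sqrt{H^3\sigma}+H^2\sigma\le2\sqrt{H^3\sigma}$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
In (a) and (b), let $\cS=\{1,2\}$, $r=(1,0)$ and $p=1/(4H)$. Half of the agents use $P_+$ and half use $P_-$, where $P_\pm(1,2)=p\pm\Delta/2$. Put $P_\mu=(P_++P_-)/2$, so that $\lambda=0$.

\paragraph{Part (a).}
Let $a=\eta/(2+\eta)$. For small $q>0$, put $\pi_\pm(1)=q(1\mp a)$ and
\[P_\pm(2,1)=\frac{\pi_\pm(1)P_\pm(1,2)}{1-\pi_\pm(1)},\]
so that $\pi_\pm$ is stationary. For small $q$, the instance has parameters exactly $\Delta$ and $\eta$, and $P_w(1,2)=p-a\Delta/2$. As $q\to0$, state $2$ becomes absorbing, and
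\[
W(1)-V(1)\to\frac1{1/H+\gamma(p-a\Delta/2)}-\frac1{1/H+\gamma p}\ge\frac{H^2\eta\Delta}{20}.
\]
It remains to fix $q$ small enough.

\paragraph{Part (b).}
Let $P_\pm$ be symmetric, so that $\pi_\pm$ is uniform. Put $l=1/H+2\gamma p$ and $l_\pm=l\pm\gamma\Delta$. Then $l_\pm\in[1/H,2/H]$ and $V(1)-V(2)=1/l$.

A local step maps the expected difference $d$ of the two coordinates to $d+\frac\alpha2(1-l_\pm d)$. So $K$ steps map it to $d+\frac\alpha2S_\pm(1-l_\pm d)$, where $S_\pm=\sum_{k<K}(1-\alpha l_\pm/2)^k$. The server recursion is a contraction with fixed point $d_*=(S_++S_-)/(l_+S_++l_-S_-)$, and
\[
d_*-\frac1l=\frac{\gamma\Delta(S_--S_+)}{l(l_+S_++l_-S_-)}\ge\frac{\gamma\Delta H^2}8\cdot\frac{S_--S_+}{S_-}.
\]
Let $J=\min\{K,\lceil H/\alpha\rceil\}$. Then $S_-\le2J$, and $(1-\alpha l_+/2)^k\ge(1-\alpha/H)^{H/\alpha}\ge1/4$ for $k<J$. By the mean value theorem, $S_--S_+\ge\alpha\gamma\Delta J(J-1)/8$. Since $\alpha(J-1)\ge m/2$, we obtain $d_*-1/l\ge\gamma^2H^2m\Delta^2/256$.

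\paragraph{Part (c).}
Let $J=\lceil H\rceil$. Take levels $0,\dots,J$, each with reward one. Level $0$ moves to level $1$. Level $j\ge1$ moves to level $\min\{j+1,J\}$ with probability $1-p$. With probability $p$ it enters its own \emph{corridor}, a deterministic path of $J$ zero-reward states that leads to level $j-1$. Let $\epsilon=\min\{H,\alpha H^2\}/512$, and fix $p>0$ so small that $V(0)\ge H-\epsilon/4$.

The updates are monotone. Hence every local run ends below the output $\tilde V$ of the run that starts from the constant $H$ and uses the same data. The difference $H-\tilde V$ is the output of TD with reward $1-r$, started from zero.

Unrolling that recursion gives the following description. A particle starts at level $0$ and reads the $K$ transitions from last to first. It follows each transition out of its current state independently with probability $\alpha$. If $Y_0,Y_1,\dots$ are the states from which it moves, then
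\[
H-\tilde V(0)=\E\Bigl[\sum_j\gamma^j(1-r(Y_j))\Bigm|\text{data}\Bigr].
\]
By stationarity and monotone convergence, the mean of this quantity increases with $K$ to its value for a trajectory with an infinite past. In that limit the particle moves infinitely often.

Suppose the particle has just followed a transition from level $j-1$ to level $j$. The latest earlier transition out of level $j$ must have entered the corridor, since the chain has no other way to reach level $j-1$ without returning to level $j$. So the particle's next move enters the corridor with probability at least $\alpha$. Otherwise, if $j<J$, it climbs one level.

Thus one of $Y_2,\dots,Y_{J+1}$ is the first state of a corridor with probability at least $1-(1-\alpha)^J\ge\frac12\min\{1,\alpha H\}$. On this event, the sum is at least $J\gamma^{2J}\ge H/256$. Hence $\E\tilde V(0)\le H-\epsilon/2$ for all large $K$. Since $V^{(T)}$ is a fixed convex combination of $V^{(0)}=0$ and the local outputs, $\E V^{(T)}(0)\le H-\epsilon/2\le V(0)-\epsilon/4$.\qed

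\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{Step 1) Define the instances.}
Write $\varrho=\pmin$ and let $r=(1,0,0)$. For $p\in[0,1/2]$, define $P^{(p)}$ as follows. States $1$ and $2$ swap with probability $p$ and move to state $3$ with probability $1/(4H)$. State $3$ moves to each of them with probability $\varrho/(4H(1-2\varrho))$. All remaining mass is on self-loops.

For every $p$, the chain is reversible with stationary law $(\varrho,\varrho,1-2\varrho)$. The expected hitting times are $O(H/\varrho)$ for states $1,2$ and $O(H)$ for state $3$, so $\kappa\lesssim H$. Also $\|P^{(p)}-P^{(p')}\|=2|p-p'|$.

The values of states $1$ and $2$ differ by $1/(1/H+\gamma/(4H)+2\gamma p)$. For $p,p'\le1/H$, the two value functions are therefore at distance at least $cH^2|p-p'|$. Suppose two instances with true kernels $P^{(p)}$ and $P^{(p')}$ have data laws at Kullback--Leibler divergence at most $1/8$. By Pinsker's inequality and Le Cam's two-point argument, every estimator errs by at least half that distance, with probability at least $3/8$, on one of them. It suffices to treat each summand of $\epsilon_*$ separately.

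\paragraph{Step 2) Sampling term.}
Let all agents use the true kernel. Take $p=1/(4H)$ and $p'=p(1+\epsilon)$, with $\epsilon=c\min\{1,\sqrt{H/(NM\varrho)}\}$. The initial laws agree, and the two changed rows each have chi-square divergence at most $2p\epsilon^2$. By the chain rule, the divergence of the data is at most $4NM\varrho p\epsilon^2\le c^2$ in either regime. The error is at least a constant times $H\epsilon$.

\paragraph{Step 3) Deterministic mismatch.}
Let all agents use $P^{(0)}$, and take $p=0$ and $p'=\min\{\lambda,1/H\}/2$. The data laws coincide, so the error is at least $c\min\{H,H^2\lambda\}$.

\paragraph{Step 4) Random mismatch.}
Let each agent use $P^{(\Delta/2)}$ with probability $q$ and $P^{(0)}$ otherwise. The true kernel is then $P^{(q\Delta/2)}$. Compare
\[q=\tfrac14\min\{1,1/(H\Delta)\}\quad\text{with}\quad q'=q(1+\epsilon),\qquad\epsilon=c\min\{1,(Nq)^{-1/2}\}.\]
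Even if all kernels are revealed, the divergence is at most $2Nq\epsilon^2\le2c^2$. The error is at least a constant times $H^2\Delta\min\{q,\sqrt{q/N}\}$. This has order $H^2\Delta/\sqrt N$ if $H\Delta\le1$, and order $\min\{H,\sqrt{H^3\Delta/N}\}$ otherwise.\qed

\end{document}
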